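# Wasserstein GAN with Quadratic Transport Cost: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

WGAN-QC is a Wasserstein GAN whose discriminator regresses the Kantorovich potential of the quadratic transport cost. Its main theorem, stated by Liu, Gu and Samaras, asserts local convergence for small learning rates and a suitable regularization weight. In this paper, we show that this theorem is false as stated, so no proof at full strength exists. We give an analytic model that satisfies its assumptions and diverges from points arbitrarily close to the equilibrium, for every small learning rate and every regularization weight. We then prove a corrected theorem under additional hypotheses. It covers a directional version of the regularizer and, for sufficiently expressive discriminators, the original algorithm. The proof uses Taylor's formula and one quadratic Lyapunov function.

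## 1. Introduction

Generative Adversarial Networks (GANs) [4] learn a distribution by training a generator against a discriminator. Such training can fail even next to a solution. For example, the Wasserstein GAN [1] need not converge when the data is a single point [7].

Local convergence is usually established from the eigenvalues of the Jacobian of the gradient field [8, 9]. Mescheder et al. [7] treated zero-centered gradient penalties in this way, allowing manifolds of equilibria. Liu, Gu and Samaras [6] followed the same route for WGAN-QC. Their main result [6, Theorem 2] assumes a generator that can represent the data and a nondegenerate discriminator (Assumptions 1 and 2 below). It claims that, for a small learning rate $\alpha$, some regularization weight $\lambda$ makes training converge locally to an equilibrium.

**We do not give a simpler proof of that statement, because it is false.** The Jacobian in [6, Lemma 2] has a zero block for the mixed derivative of the discriminator loss. However, the transport targets move to first order with the generator, and their motion can drive training away from the equilibrium.

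Our contributions are:

- We disprove [6, Theorem 2] (Theorem 3). The iterates in our example are unbounded, so a weaker notion of equilibrium does not save the claim.
- We prove local convergence at a linear rate when the regularizer also matches the transport direction and the discriminator can detect changes in the generator (Theorem 2(a)).
- We prove the same conclusion for the unchanged loss, given enough discriminator capacity and enough discriminator steps (Theorem 2(b)).

One argument gives both positive results. It needs no spectral analysis of the update and no linearized stability theorem.

The closest earlier result is [7, Theorem 4.1], from which we take Assumptions 2 and 3. Gemici et al. [3] already penalized the direction of the discriminator gradient, for the Wasserstein-1 distance. Our change of variables and weighted Lyapunov function are standard in singular perturbation theory [5, Chapter 11]. Fiez and Ratliff [2] applied timescale separation to GANs.

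## 2. Optimal Transport

Let $\mathbb P_r$ be the data distribution on a bounded subset of $\mathbb R^d$, and let $\mathbb P_\theta$ be the law of $x=G_\theta(z)$. Throughout, $(x,y)$ is an optimal coupling of $\mathbb P_\theta$ and $\mathbb P_r$ for the cost $\frac K2|x-y|^2$, where $K>0$. We write $W^2=\mathbb E|x-y|^2$.

The Kantorovich potentials $H_r,H_s$ satisfy $H_r(y')-H_s(x')\le\frac K2|x'-y'|^2$ for all $x',y'$, with equality almost surely on the coupling. We center them as Algorithm 1 of [6] does with equal batch sizes:

$$\mathbb E H_r(y)=-\mathbb E H_s(x)=KW^2/4. \tag{1}$$

The equality case gives $\nabla H_s(x)=K(y-x)$ where $H_s$ is differentiable.

## 3. WGAN with Quadratic Transport Cost

### 3.1. Regressing the Kantorovich Potential

The regression loss of the discriminator $D_w$ and the loss of the generator are

$$R=\tfrac12\big(\mathbb E D_w(y)-\mathbb E H_r(y)\big)^2+\tfrac12\mathbb E\big(D_w(x)-H_s(x)\big)^2,\qquad \mathcal L_G=-\mathbb E D_w(G_\theta(z)).$$

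### 3.2. Two Optimal Transport Regularizers

The discriminator loss of [6, Eq. (12)] compares only the lengths of $\nabla_xD_w(x)$ and $K(y-x)$:

$$\mathcal L_D=R+\tfrac\lambda2\,\mathbb E\big(|\nabla_xD_w(x)|-K|y-x|\big)^2. \tag{2}$$

We also consider the *directional* loss, which compares the vectors:

$$\widetilde{\mathcal L}_D=R+\tfrac\lambda2\,\mathbb E\big|\nabla_xD_w(x)-K(y-x)\big|^2. \tag{3}$$

The exactness theorem of [6] is correct. It holds for both losses, and in particular for empirical distributions.

**Theorem 1** ([6, Theorem 1]). *If (2) or (3) is zero, then $\mathbb ED_w(y)-\mathbb ED_w(x)=KW^2/2$.*

Indeed, $R=0$ forces $\mathbb ED_w(y)=\mathbb EH_r(y)$ and $\mathbb ED_w(x)=\mathbb EH_s(x)$, and we subtract. All other proofs are in the supplementary material below.

## 4. Convergence Analysis

As in [6, Section 4], we study gradient descent on the population losses. A *round* consists of $k\ge1$ discriminator steps followed by one generator step, all with learning rate $\alpha$. Where $\nabla_xD_w(x)=0$, any subgradient of the norm may be used in (2).

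The equilibria form the set $\mathcal M_D\times\mathcal M_G$, where

$$\mathcal M_G=\{\theta:\mathbb P_\theta=\mathbb P_r\},\qquad \mathcal M_D=\{w:r(w)=0\},\qquad r(w)=\mathbb E\big[D_w(y)^2+|\nabla_yD_w(y)|^2\big].$$

**Assumption 1.** *The generator can represent the data, and $(w^*,\theta^*)$ is an equilibrium.*

No regularity conditions are listed in [6]. We use the following ones near $(w^*,\theta^*)$.

- **(S1)** $D$ is $C^3$ in $(w,x)$. $G_\theta(z)$ is uniformly bounded and $C^2$ in $\theta$, with both derivatives bounded by a square-integrable function of $z$. The sets $\mathcal M_D,\mathcal M_G$ are $C^1$ manifolds, possibly points.
- **(S2)** $\mathbb E|H_s(x)|\le C\operatorname{dist}(\theta,\mathcal M_G)$.
- **(S3)** $\nabla_x^2D_{w^*}=0$ holds $\mathbb P_r$-almost everywhere.

Condition (S2) says that the potential vanishes at equilibrium at a Lipschitz rate. Condition (S3) gives the zero generator block asserted in [6, Lemma 2]. It is automatic when $\mathbb P_r$ has a density.

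**Assumption 2.** *$\partial_v^2r(w^*)\ne0$ for every $v$ not tangent to $\mathcal M_D$.*

**Assumption 3.** *The map $\theta\mapsto\mathbb E\nabla_wD_{w^*}(G_\theta(z))$ has nonzero derivative at $\theta^*$ in every direction not tangent to $\mathcal M_G$.*

These are parts (i) and (ii) of [7, Assumption III]. Only the first is assumed in [6]. In the rest of this section, Assumptions 1–3 and (S1)–(S3) are in force.

Let $N_D,N_G$ be the normal spaces of the two manifolds at $w^*,\theta^*$, and let $\Pi$ be the orthogonal projection onto $N_D$. Each manifold is locally a graph over its tangent space. Nearby points therefore decompose uniquely as

$$w=\bar w+u,\qquad\theta=\bar\theta+t,\qquad(\bar w,\bar\theta)\in\mathcal M_D\times\mathcal M_G,\quad(u,t)\in N_D\times N_G.$$

The maps $w\mapsto u$ and $\theta\mapsto t$ are $C^1$, and their derivatives at $w^*,\theta^*$ are the orthogonal projections. Put $\rho=|u|+|t|$. The symbol $o(\cdot)$ refers to $(w,\theta)\to(w^*,\theta^*)$ with $k,\lambda$ fixed.

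With $\varphi=\nabla_wD$, $\Phi=\partial_x\nabla_wD$ and $J=\partial_\theta G$, all evaluated at the equilibrium, define

$$Q=\mathbb E[\varphi]\,\mathbb E[\varphi]^\top+\mathbb E[\varphi\varphi^\top],\qquad A=\mathbb E[\Phi\Phi^\top],\qquad B=\mathbb E[\Phi J].$$

We first expand the gradients.

**Lemma 1.** *The ranges of $Q,A,B$ lie in $N_D$, and that of $B^\top$ lies in $N_G$. The matrix $Q+A$ is positive definite on $N_D$, and $B$ is injective on $N_G$. Moreover,*

$$-\nabla_\theta\mathcal L_G=B^\top u+o(\rho),\qquad\nabla_wR=Qu-h(\theta)+o(\rho),$$

*and each regularizer has $w$-gradient $\lambda(Au-n)+o(\rho)$, where $|h|+|n|\le C|t|$. For the directional regularizer, $n=-KBt+o(\rho)$.*

We treat two settings, each with a large parameter $\Lambda$.

**Setting (a).** The loss is (3), $k\ge1$ is arbitrary and fixed, and $\Lambda=\lambda$.

**Setting (b).** The loss is the original one (2), $0<\lambda\le1/k$, and $\Lambda=k$. We assume that $Q$ is positive definite on $N_D$. We also assume that the discriminator can represent the potential: near $\theta^*$ there is a $C^1$ map $\hat w$ with $\hat w(\theta^*)=w^*$ and

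$$D_{\hat w(\theta)}(x)=H_s(x),\qquad\nabla_xD_{\hat w(\theta)}(x)=K(y-x)\quad\text{almost surely.} \tag{4}$$

For instance, translates of the uniform distribution on a cube, with affine discriminators, satisfy the hypotheses of both settings.

In either setting, the discriminator is pulled toward a linear function of $t$.

**Lemma 2.** *There is a linear map $Y:N_G\to N_D$ with $AY=KB$ for which the following holds. Put $\zeta=u+Yt$ and $M=k(Q+\lambda A)$, and let $g$ be the $w$-gradient of the discriminator loss. For $\Lambda\ge2$,*

$$M\succeq c(I+\Lambda A)\ \text{ on }N_D,\qquad k\,\Pi g=M\zeta+e+o(\rho),\qquad|e|\le C|t|.$$

*The map $Y$ and the constants $c,C>0$ do not depend on $\Lambda$ or $\lambda$.*

This leads to the corrected theorem.

**Theorem 2.** *Suppose Assumptions 1–3 and (S1)–(S3) hold. In setting (a) or (b), let $\Lambda$ be large enough, and then let $\alpha>0$ be small enough. Every neighborhood $U$ of $(w^*,\theta^*)$ contains a smaller one from which training stays in $U$ and converges at a linear rate to a point of $\mathcal M_D\times\mathcal M_G$.*

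In particular, a single $\lambda$ works for all small $\alpha$.

## 5. Counterexamples

**Results on a uniform distribution.** Let the noise $z$ and the data both be uniform on $[-\pi,\pi]\times[-1,1]$, and set

$$G_\theta(z)=(z_1+\tanh\theta,\;z_2),\qquad D_w(x)=w_1f(x_1)+12w_2x_2,\qquad f(\xi)=\xi-8\sin\xi. \tag{5}$$

**Theorem 3.** *Model (5) satisfies Assumptions 1–3 and (S1)–(S3), has $Q\succ0$, and has the origin as its only equilibrium. For all $K>0$, $0<\alpha\le1/300$, $\lambda\ge0$ and $k\ge1$, there are initial points arbitrarily close to the origin from which the WGAN-QC iterates, with loss (2), are unbounded. The same holds for simultaneous updates.*

Thus [6, Theorem 2] fails even when $\lambda$ depends on $\alpha$ and Assumption 3 is added. The example also shows that (4) cannot be dropped from setting (b).

**Results on a Dirac distribution.** Let $\mathbb P_r=\delta_0$ on $\mathbb R$ and $G_\theta=\theta$. The constant discriminator $D_w\equiv w$ satisfies Assumptions 1–2 and (S1)–(S3), but the generator never moves. So Assumption 3 cannot be dropped from setting (a).

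An affine discriminator shows the effect of ignoring the transport direction.

**Proposition 1.** *The model with $D_w(x)=w_1x+w_2$ satisfies Assumptions 1–3, (S1)–(S3) and (4). For loss (2) and any $\lambda>0$, $k\ge1$ and $0<\alpha\le1/\lambda$, the origin has a neighborhood $U$ such that every orbit starting in $U$ with $w_1,\theta>0$ leaves $U$. This instability persists if $w_2$ is fixed at $0$.*

So the condition on $Q$ cannot be dropped from setting (b). With $w_2=0$, this is the Dirac model of [6] up to the sign of $\theta$. The convergent run reported there starts with $w_1\theta<0$ in our notation, so it does not conflict with the proposition.

## 6. Conclusions and Future Work

The convergence theorem for WGAN-QC is false under its stated assumptions. One Lyapunov estimate restores its conclusion under additional hypotheses, both for a directional regularizer and for the original loss. Our analysis concerns population gradient descent. Minibatch transport, Adam, and the effect of the directional regularizer on image quality remain to be studied.

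## Supplementary Material

### A. Proof of Lemma 1

Write $\Phi_w=\partial_x\nabla_wD_w$. The four maps below do not involve the coupling. They are $C^1$ by (S1), and they vanish on $\mathcal M_D\times\mathcal M_G$. Their derivatives follow from the product rule, since $D_{w^*}$, $\nabla_xD_{w^*}$ and $\nabla_x^2D_{w^*}$ vanish $\mathbb P_r$-almost everywhere.

| Map | $(\partial_w,\partial_\theta)$ at $(w^*,\theta^*)$ |
|---|---|
| $F_1=\mathbb E[D_w(y)]\,\mathbb E[\nabla_wD_w(y)]+\mathbb E[D_w(x)\nabla_wD_w(x)]$ | $(Q,0)$ |
| $F_2=\mathbb E[\Phi_w(x)\nabla_xD_w(x)]$ | $(A,0)$ |
| $F_3=\mathbb E\nabla_wD_w(x)-\mathbb E\nabla_wD_w(y)$ | $(0,B)$ |
| $F_4=-\nabla_\theta\mathcal L_G$ | $(B^\top,0)$ |

These derivatives annihilate the tangent spaces, which gives the claims about ranges. The Hessian of $r$ at $w^*$ is $2(\mathbb E[\varphi\varphi^\top]+A)$, which lies between $0$ and $2(Q+A)$. Assumption 2 therefore gives $Q+A\succ0$ on $N_D$. Assumption 3 gives injectivity of $B$ on $N_G$.

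Since $F_i(\bar w,\bar\theta)=0$, the mean value theorem yields

$$F_1=Qu+o(\rho),\quad F_2=Au+o(\rho),\quad F_3=Bt+o(\rho),\quad F_4=B^\top u+o(\rho).$$

It remains to treat the transport terms. Coupling $G_\theta(z)$ with $G_{\bar\theta}(z)$ shows that $W\le C|t|$. Put

$$h(\theta)=\mathbb E[H_r(y)]\,\mathbb E[\nabla_wD_{w^*}(y)]+\mathbb E[H_s(x)\nabla_wD_{w^*}(x)].$$

By (1) and (S2), we have $|h|\le C|t|$ and $\nabla_wR=F_1-h+O(|w-w^*||t|)$.

Each regularizer has gradient $\lambda(F_2-n)$ with $n=K\,\mathbb E[\Phi_w(x)v]$. In (3), $v=y-x$. In (2), $v$ is $|y-x|$ times a vector of length at most one. In both cases $|n|\le CW\le C|t|$. For (3), Taylor's formula gives

$$\Phi_w(x)(y-x)=\nabla_wD_w(y)-\nabla_wD_w(x)+O(|y-x|^2).$$

Hence $n=-KF_3+O(W^2)=-KBt+o(\rho)$. ∎

### B. Proof of Lemma 2

*Setting (a).* If $Av=0$, then $\Phi^\top v=0$ almost surely, so $B^\top v=0$. Thus $\operatorname{range}B\subseteq\operatorname{range}A$, and we can solve $AY=KB$ with $Y$ taking values in $N_D$. By Lemma 1,

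$$\Pi g=(Q+\lambda A)\zeta-QYt-\Pi h+o(\rho).$$

Take $e=-k(QYt+\Pi h)$, recalling that $k$ is fixed. For $\lambda\ge2$ we have $Q+\lambda A\succeq(Q+A)+\frac\lambda2A$, which gives the bound on $M$.

*Setting (b).* For $\theta\in\mathcal M_G$ we have $y=x$ and, by (S2), $H_s(x)=0$ almost surely. Then (4) gives $\hat w(\theta)\in\mathcal M_D$. So the normal coordinate of $\hat w(\theta)$ is a $C^1$ function vanishing on $\mathcal M_G$. It therefore equals $-Yt+o(|t|)$ for a linear map $Y$.

We apply Lemma 1 twice at the point $(\hat w(\theta),\theta)$.

- The directional regularizer has zero gradient there, by (4). Thus $-AYt+KBt=o(|t|)$, and so $AY=KB$.
- The second residual in $R$ vanishes there. The first equals $\mathbb E[D_{\hat w}(y)-D_{\hat w}(x)]-KW^2/2$, which is $O(W^2)$ by Taylor's formula and (4). Thus $\nabla_wR=O(|t|^2)$, and so $h(\theta)=-QYt+o(|t|)$.

At a general point $(w,\theta)$, Lemma 1 for loss (2) now gives

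$$\Pi g=(Q+\lambda A)\zeta-\lambda(AYt+\Pi n)+o(\rho).$$

Take $e=-k\lambda(AYt+\Pi n)$ and use $k\lambda\le1$. Finally, $M\succeq kQ\succeq c(I+kA)$ on $N_D$, since $Q\succ0$ there. ∎

### C. Proof of Theorem 2

The constants $c,C>0$ below may change from line to line, but do not depend on $\Lambda$ or $\lambda$.

The matrix $\Sigma=B^\top Y=Y^\top AY/K$ is positive definite on $N_G$, because $A\succeq0$ and $AY=KB$ is injective. Put $\sigma=(\zeta^\top M\zeta)^{1/2}$. The bound on $M$ in Lemma 2 gives

$$|\zeta|\le C\sigma,\qquad|B^\top\zeta|=|Y^\top A\zeta|/K\le C\sigma/\sqrt\Lambda. \tag{6}$$

For fixed $k,\lambda$, all gradients are $O(\rho)$, so the parameters move by $O(\alpha\rho)$ during a round. Summing the $k$ discriminator steps and using $B^\top u=B^\top\zeta-\Sigma t$, we get

$$t^+-t=\alpha(B^\top\zeta-\Sigma t)+\alpha\varepsilon\rho,\qquad \zeta^+-\zeta=-\alpha(M\zeta+\bar e)+Y(t^+-t)+\alpha\varepsilon\rho.$$

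Here $\bar e$ is the average of the $k$ values of $e$, so $|\bar e|\le C|t|$. Each $\varepsilon$ denotes a quantity of size $O(\alpha)+o(1)$ for fixed $k,\lambda$.

Define

$$V=|\zeta|^2+\sqrt\Lambda\,|t|^2.$$

Expanding the squares and applying (6),

$$\begin{aligned}\frac{V^+-V}{2\alpha}&=-\sigma^2-\zeta^\top\bar e+\big(Y^\top\zeta+\sqrt\Lambda\,t\big)^\top(B^\top\zeta-\Sigma t)+\varepsilon\rho^2\\&\le-\Big(1-\frac C{\sqrt\Lambda}\Big)\sigma^2+C\sigma|t|-c\sqrt\Lambda\,|t|^2+\varepsilon\rho^2.\end{aligned}$$

For large $\Lambda$, the first three terms in the last line form a negative definite quadratic form in $(\sigma,|t|)$. Fix such $k,\lambda$. Then $V$, $\rho^2$ and $\sigma^2+|t|^2$ are comparable. Hence there are $\kappa>0$ and a ball around $(w^*,\theta^*)$ on which

$$V^+\le(1-\kappa\alpha)^2V$$

for all small $\alpha$. Shrink the ball so that it lies in $U$.

While the iterates remain in the ball, round $j$ moves them by at most $L\alpha(1-\kappa\alpha)^j\sqrt{V_0}$, where $L$ depends on $k,\lambda$. These lengths sum to $L\sqrt{V_0}/\kappa$. By induction, an orbit starting close enough to $(w^*,\theta^*)$ stays in the concentric ball of half the radius. Its steps decay geometrically, so it converges at a linear rate. The limit has $V=0$, hence $u=t=0$, and is an equilibrium. ∎

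### D. Proof of Theorem 3

Put $s=\tanh\theta$. By Jensen's inequality, the unique optimal coupling is $y=x-(s,0)=z$, so $W=|s|$. On the rectangle supporting $\mathbb P_\theta$, the Lipschitz potential $H_s$ has gradient $(-Ks,0)$ almost everywhere. Together with (1), this determines it:

$$H_s(x)=-Ksz_1-Ks^2/4.$$

*The hypotheses.* Clearly $\mathcal M_G=\{0\}$. The function $r$ is a positive definite quadratic form, so $\mathcal M_D=\{0\}$ and Assumptions 1 and 2 hold. Since $\mathbb Ef(x_1)=s$, we have $\mathcal L_G=-w_1s$ and $B=(1,0)^\top$, which gives Assumption 3. Also $Q=\operatorname{diag}(\mathbb Ef(z_1)^2,48)\succ0$. Conditions (S1)–(S3) follow from the formulas and $D_0\equiv0$.

*The moments.* We have $\mathbb ED_w(y)=0$ for all $w$, so the first term of $R$ has zero $w$-gradient. Next,

$$\mathbb Ef(x_1)^2\le(\pi+9)^2<150,\qquad\mathbb Ef'(x_1)^2=33.$$

Using $\mathbb Ez_1^2=\pi^2/3$, $\mathbb E[z_1\sin z_1]=1$ and $\cos1>0.54$, we obtain

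$$\mathbb E[f(x_1)H_s(x)]=Ks\Big(8\cos s-\frac{\pi^2}3-\frac{s^2}4\Big)\ge\frac{Ks}2\qquad(0\le s<1). \tag{7}$$

This term is of first order in $\theta$, and it is absent from the Jacobian in [6, Lemma 2].

*Case 1: $\alpha\lambda\le1/66$.* Start with any $w_1>0$, $w_2=0$ and $\theta_0>0$. By symmetry in $x_2$, the coordinate $w_2$ stays zero. While $w_1,\theta>0$, a discriminator step gives

$$w_1^+=\big(1-\alpha\mathbb Ef(x_1)^2-33\alpha\lambda\big)w_1+\alpha\mathbb E[f(x_1)H_s(x)]+\alpha\lambda Ks\,\mathbb E|f'(x_1)|\ge\frac{\alpha Ks}2.$$

Here we used (7) and the fact that the coefficient of $w_1$ is at least $1-\frac12-\frac12=0$.

A generator step gives $\theta^+=\theta+\alpha w_1/\cosh^2\theta$. So $w_1$ stays positive and $\theta$ increases. Once the discriminator has been updated, every generator step satisfies

$$\theta^+-\theta\ge\frac{\alpha^2K\tanh\theta_0}{2\cosh^2\theta}.$$

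This excludes a finite limit. Hence $\theta\to\infty$ and $W\to1$.

*Case 2: $\alpha\lambda>1/66$.* Start with $w_1=\theta=0$ and any $w_2\neq0$. At $\theta=0$,

$$\mathcal L_D=\tfrac12\big(\mathbb Ef(z_1)^2+33\lambda\big)w_1^2+\tfrac12(48+144\lambda)w_2^2.$$

So $w_1$ and $\theta$ stay zero. Each discriminator step multiplies $w_2$ by $1-48\alpha-144\alpha\lambda<-1$, and hence $|w_2|\to\infty$.

Both cases apply to alternating and to simultaneous updates. ∎

### E. Proof of Proposition 1

Here $H_s=-K\theta^2/4$, $r(w)=w_1^2+w_2^2$ and $B=(1,0)^\top$. Condition (4) holds with $\hat w(\theta)=(-K\theta,\,3K\theta^2/4)$. This verifies the stated hypotheses, while $Q=\operatorname{diag}(0,2)$ is singular.

For $w_1,\theta>0$,

$$\partial_{w_1}\mathcal L_D=\theta\big(w_1\theta+w_2+K\theta^2/4\big)+\lambda(w_1-K\theta).$$

Choose a bounded neighborhood $U$ of the origin on which $|w_1\theta+w_2+K\theta^2/4|\le\lambda K/2$. As long as the orbit stays in $U$, every discriminator step gives

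$$w_1^+\ge(1-\alpha\lambda)w_1+\alpha\lambda K\theta/2\ge\alpha\lambda K\theta/2>0.$$

Every generator step then gives $\theta^+=\theta+\alpha w_1\ge(1+\alpha^2\lambda K/2)\theta$. So the orbit leaves $U$. The argument does not use the update of $w_2$, so it also applies when $w_2$ is fixed at $0$. ∎
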